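# The price of constraint aggregation in robust optimization of noisy black-box functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case constraints are often merged into one Kreisselmeier–Steinhauser (KS) function to reduce the number of expensive evaluations per iteration. In this article, we determine how this affects the total number of evaluations. Suppose there are $p_1$ design variables and $p_2$ uncertain parameters, let $p=p_1+p_2$, and let the unknown functions have Hölder smoothness $s>2$. Up to logarithmic factors, an $\varepsilon$-accurate robust design costs $\varepsilon^{-2-p/s}$ noisy evaluations when the constraints are measured separately. We prove that the minimax cost with an optimally weighted KS aggregate is $\varepsilon^{-2-\kappa}$, where

$$\kappa=\max\left\{\frac{(p_1+p_2)^2}{sp_1+2p_2},\ \frac{p_2}{2}\right\}>\frac ps .$$

The lower bound needs only two constraints. The matching algorithm handles any fixed number of constraints and arbitrary decision-dependent uncertainty sets, without a constraint qualification.

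**KEYWORDS** black-box optimization, constraint aggregation, minimax sample complexity, robust optimization, semi-infinite programming

## 1 | INTRODUCTION

An engineering design must usually meet several specifications for all values of some uncertain parameters. When model equations are available, one can alternate between choosing a design and finding its worst case.[1] When only noisy simulations are available, both steps must be learned from data. Adversarially robust Bayesian optimization does so with Gaussian process confidence bounds.[2,3] Kudva, Sorourifar, and Paulson[4] extended this approach to worst-case constraints in their CARBO algorithm.

CARBO evaluates each of the $m$ constraints at every iteration. Remark 1 of Ref. [4] therefore proposes measuring only their KS aggregate,[5] a smooth overestimate of the maximum. The remark notes that some information is lost, but does not quantify the loss. We ask how many evaluations the best possible method needs once the constraints have been aggregated.

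Existing theory leaves a wide gap. For one Hölder function of $p$ variables, the cost is $\varepsilon^{-2-p/s}$ up to logarithms,[6,7] and Paquier et al.[8] recently obtained the exact rate with a passive design, that is, one fixed in advance. An accurate KS function, however, needs a weight $\lambda\gtrsim1/\varepsilon$, and its Hölder norm can grow like $\lambda^{s-1}$. Single-function bounds then give only $\varepsilon^{-2-p}$, as for a Lipschitz function. It is also known that observing the components of a composite function can help,[9] and that a rectified linear reward can hide a small peak.[10] These results do not determine the cost of the robust problem.

In this article, we close the gap. The exponent can be written as

$$\kappa=\max\left\{\frac{p}{\bar s},\frac{p_2}{2}\right\},\qquad \bar s=\frac{sp_1+2p_2}{p}. \tag{1}$$

Thus aggregation replaces $s$ by a weighted arithmetic mean of $s$ and $2$, and smoothness beyond $s=4+2p_1/p_2$ no longer improves the exponent. The term $p_2/2$ is the cost of finding one hidden violation. The term $p/\bar s$ arises because a single smooth constraint can hide many narrow violations, each ruling out different designs. Our main contribution is an algorithm whose cost matches these two obstructions, although it never observes which constraint is active.

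Section 2 formulates the problem, and Section 3 describes the algorithm. Section 4 proves the upper bound. Section 5 proves the lower bounds and states the resulting rates. Section 6 discusses their consequences, and Section 7 concludes.

## 2 | PROBLEM FORMULATION

As in Ref. [4], we consider

$$\min_{\theta\in\Theta}F(\theta)\quad\text{s.t.}\quad G_i(\theta)\le0,\quad i=1,\dots,m, \tag{2}$$

where $F(\theta)=\max_{w\in\mathcal W(\theta)}f(\theta,w)$ and $G_i(\theta)=\max_{w\in\mathcal W(\theta)}g_i(\theta,w)$. We take $p_1,p_2\ge1$ and $m\ge2$, and write $x=(\theta,w)$ and $\bar g(x)=\max_i g_i(x)$. Constraint $i$ is *active* at $x$ if $g_i(x)=\bar g(x)$.

Fix $s>2$ and let $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal H$ consists of the functions on $[0,1]^p$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by one, with those of order $\ell$ being $(s-\ell)$-Hölder with constant one.

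**Assumption 1.**

1. The sets $\Theta\subset[0,1]^{p_1}$ and $\mathcal W(\theta)\subset[0,1]^{p_2}$ are known, nonempty, and compact.
2. The unknown functions $f,g_1,\dots,g_m$ belong to $\mathcal H$, and (2) is feasible.
3. Evaluations are made in $\mathcal X=\{(\theta,w):\theta\in\Theta,\ w\in\mathcal W(\theta)\}$. Each returns one function value plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

Under *separate feedback*, any of $f,g_1,\dots,g_m$ may be evaluated. Under *aggregated feedback*, the available functions are $f$ and

$$KS_\lambda(x)=\frac1\lambda\ln\sum_{i=1}^m e^{\lambda g_i(x)},\qquad \bar g\le KS_\lambda\le\bar g+\frac{\ln m}{\lambda}. \tag{3}$$

The weight $\lambda\in(0,\infty]$ is fixed before the run, and $KS_\infty=\bar g$.

Let $F^\star$ be the infimum in (2). A design is an *$\varepsilon$-solution* if $F(\theta)\le F^\star+\varepsilon$ and $G_i(\theta)\le\varepsilon$ for all $i$. Fix a failure probability $\alpha\in(0,1/4]$. Let $N_\lambda(\varepsilon)$ be the least evaluation budget with which some algorithm, using aggregated feedback, returns an $\varepsilon$-solution with probability at least $1-\alpha$ on every problem satisfying Assumption 1. Define $N_{\rm sep}(\varepsilon)$ likewise for separate feedback.

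Throughout, $\varepsilon$ is sufficiently small. Constants $c,C>0$ may depend on $p_1,p_2,s,m,\sigma,\alpha$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\ln(1/\varepsilon)$.

## 3 | ROBUST OPTIMIZATION FROM AN AGGREGATED CONSTRAINT

We first reduce the problem to accurate queries on a finite set. We then introduce the local models and the algorithm.

### 3.1 | Discretization

A *level-$k$ cell* $Q$ is a closed dyadic subcube of $[0,1]^p$ with side $R=R_k=2^{-k}$. Let $u\in[0,1]^p$ be the rescaled coordinate of $x\in Q$. Let $\phi_Q(x)\in[0,1]^D$ list the $D$ monomials in $u$ of degree at most $\ell$. By Taylor's theorem, there is $C_0=C_0(p,s)$ such that every $v\in\mathcal H$ satisfies

$$v(x)=\langle\beta_Q(v),\phi_Q(x)\rangle+r(u),\qquad \|\beta_Q(v)\|_\infty\le1, \tag{4}$$

where $r$ and its first and second partial derivatives in $u$ are bounded by $C_0R^s$. Set $C_1=2(1+C_0)(3^D+2)$ and

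$$R_*=\varepsilon^{p_1/(p\bar s)},\quad K=\lfloor\log_2(1/R_*)\rfloor,\quad \eta=\frac{\varepsilon}{C_1+3K+3},\quad \gamma_k=\big(C_1+3(K-k)\big)\eta .$$

Then $K\ge1$, $\gamma_0=\varepsilon-3\eta$, and $R_k^s\ge\varepsilon$ for $k\le K$. Also,

$$R_*^{-p}=\varepsilon^{-p_1/\bar s},\qquad R_*^{s-2}/\varepsilon=\varepsilon^{-2/\bar s}. \tag{5}$$

In Sections 3 and 4 we assume $\lambda\ge3\ln m/\eta$.

Round every coordinate down to a multiple of $\eta/(3p)$, which changes any $v\in\mathcal H$ by at most $\eta/3$. The rounded image of $\mathcal X$ is the *pool* $\mathcal P$. The rounded image of $\{\theta\}\times\mathcal W(\theta)$ is the *slice* $S_\theta$. It lies in a translate $H_\theta$ of $\{0\}\times\mathbb R^{p_2}$.

To *query* $x\in\mathcal P$, average $\lceil18\sigma^2\eta^{-2}\ln(4|\mathcal P|/\alpha)\rceil=\tilde O(\varepsilon^{-2})$ evaluations at a fixed preimage of $x$ in $\mathcal X$. The answer is stored and reused. We denote it by $y(x)$ for the aggregate and by $y_f(x)$ for the objective. By (3) and a Gaussian union bound, with probability at least $1-\alpha$,

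$$|y(x)-\bar g(x)|\le\eta,\qquad |y_f(x)-f(x)|\le\eta\qquad\text{for all }x\in\mathcal P. \tag{6}$$

We work on this event until the end of Section 4.

### 3.2 | Local surrogate models

A tuple $(\tilde g_1,\dots,\tilde g_m)\in\mathcal H^m$ is *consistent* if its maximum is within $\eta$ of $y$ at all points queried so far. A pool point $x$ is *certified* as a violation if $\max_l\tilde g_l(x)>\eta$ for every consistent tuple. Certified points remain certified, and a queried point with $y(x)>2\eta$ is certified. The true tuple is consistent, so the slice of a feasible design never contains a certified point.

Each cell of level at most $K$ keeps a *list* of queried points, initially empty. Since we do not know which list points belong to the same constraint, we try every small group of them.

**Definition 1.** (Frame) A *frame* $B$ of a cell $Q$ with side $R$ is a basis $b_1,\dots,b_D$ of $\mathbb R^D$. Each $b_j$ is either $\phi_Q(x_j)$ for a list point $x_j$ or one of the *artificial* vectors $R^se_1,\dots,R^se_D$. Write $\phi_Q(x)=\sum_j\xi_j(x)b_j$ and

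$$A(B)=\{x\in Q:\|\xi(x)\|_\infty\le2\}.$$

A function $v\in\mathcal H$ *fits* $B$ if $|v(x_j)-y(x_j)|\le\eta$ at every list point used in $B$.

Frames are a form of the barycentric spanners of Awerbuch and Kleinberg.[11] We search the region $A(B)$ using the following acquisition functions.

**Definition 2.** (Score family) Let $H\subset\mathbb R^p$ be an affine subspace. A finite set of functions $a:[0,1]^p\to[0,\infty]$ is a *score family* for $(B,H)$ if the following holds. For every $v$ fitting $B$ and every $x\in A(B)\cap H$ with $v(x)\ge0$, some member $a$ satisfies

$$a(x')\le a(x)\ \Longrightarrow\ v(x')\ge\min\{v(x),\varepsilon\}-\eta. \tag{7}$$

Lemma 1 constructs a small score family $\mathcal A(B,H)$ from the stored data.

### 3.3 | Overview of the algorithm

Like CARBO, Algorithm 1 alternates an optimistic choice of design with a search for a violation. The search starts in small cells, where the local models are accurate and few queries are needed. When it must move to larger cells, the point it finds is used to improve the models that missed it.

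> **ALGORITHM 1** Multiscale search with aggregated feedback
>
> 1. Compute the estimate $\hat F$ of Lemma 5.
> 2. Begin a round. *Clear* each frame $B$ of a level-$K$ cell that has not been cleared before, as follows. For each $a\in\mathcal A(B,\mathbb R^p)$, repeatedly query an uncertified pool point of least score, until an answer is below $\gamma_K$.
> 3. Choose $\theta$ minimizing $\hat F$ among the designs whose slices contain no certified point.
> 4. For $k=K-1,K-2,\dots,0$:
>    - For every level-$k$ cell meeting $S_\theta$, every frame $B$ of that cell, and every $a\in\mathcal A(B,H_\theta)$, query a point of $S_\theta$ of least score.
>    - If one of these points $x$ has $y(x)\ge\gamma_k$, append that one point to the list of a level-$(k+1)$ cell containing it. The round *ends at level $k$*; go to Step 2.
> 5. Return $\theta$.

Feasibility ensures that the candidate sets in Steps 2 and 3 are nonempty. The minimum in Step 3 exists because $\hat F(\theta)$ depends only on $S_\theta$, and there are finitely many slices.

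## 4 | THEORETICAL GUARANTEES FOR THE ALGORITHM

We bound in turn the number of scores, the number of extra queries made during clearing, and the lengths of the lists.

### 4.1 | Construction of the score families

We use the Yomdin–Gromov algebraic lemma (Ref. [12], Section 3.3; see also Ref. [13], Section 1.1.1).

**Theorem 1.** (Algebraic Lemma[12]) *Let $Y\subset[0,1]^d$ be a semialgebraic set of dimension at most $n$, defined by polynomials whose degrees sum to at most $d'$. Then $Y$ is covered by the images of at most $C(d,n,d')$ maps $(0,1)^n\to Y$ of class $C^2$, whose first and second partial derivatives are bounded by $2$.*

The bound does not depend on the coefficients of the polynomials. This matters because a frame can be badly conditioned. Within each chart, we adapt the nearest-neighbor construction used to approximate convex hulls.[14,15]

**Lemma 1.** (Small Score Families) *Let $B$ be a frame of a cell with side $R\ge R_K$, and let $\dim H=n\ge1$. Then $(B,H)$ has a score family of size at most $C(R^s/\eta)^{n/2}$.*

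*Proof.* Put $y_j=y(x_j)$ for list vectors and $y_j=0$ for artificial vectors. Define the known polynomial $\zeta(x)=R^{-s}\sum_j\xi_j(x)y_j$. If $v$ fits $B$, then (4) gives

$$v(x)=R^s\zeta(x)+\sum_jd_j\xi_j(x)+r(u),\qquad d_j=\langle\beta_Q(v),b_j\rangle-y_j. \tag{8}$$

For both kinds of vector, $|d_j|\le(1+C_0)R^s$, since $\eta\le R^s$. Hence $|v-R^s\zeta|\le C_2R^s$ on $A(B)$, where $C_2=2D(1+C_0)+C_0$.

The first score is zero on $\{x\in A(B):\zeta(x)>C_2+1\}$ and infinite elsewhere. On that set $v\ge R^s\ge\varepsilon$, so (7) holds for its points. For any other $x\in A(B)\cap H$ with $v(x)\ge0$, the lift $(u,\xi(x),\zeta(x))$ belongs to

$$Y=\{(u,\xi(x),\zeta(x)):x\in A(B)\cap H,\ |\zeta(x)|\le C_2+1\}.$$

This set is the intersection of a fixed box with the graph of a polynomial map of degree at most $\ell$ over an $n$-dimensional affine space. After rescaling the box, Theorem 1 covers $Y$ by at most $C$ charts. By (8), in each chart $v$ becomes a function $V$ on $(0,1)^n$ with $|\nabla V|\le M$ and $\|\nabla^2V\|\le M$. Here $M=CR^s\ge\eta$ is independent of $v$.

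For each chart, fix a preimage $\pi(x)$ of every lifted point in its image. For each $z$ in a $\sqrt{\eta/(2M)}$-net of $[-1,2]^n$, include the score $a(x)=|\pi(x)-z|$, with $a=\infty$ where $\pi$ is undefined. This gives the stated number of scores.

To verify (7), take a chart containing the lift of $x$. Choose a net point

$$z=\pi(x)+\frac{\nabla V(\pi(x))}{2M}+e,\qquad |e|^2\le\frac{\eta}{2M}.$$

Suppose $a(x')\le a(x)$, and let $d=\pi(x')-\pi(x)$. Expanding the squares gives $\langle\nabla V(\pi(x)),d\rangle\ge M|d|^2-2M|d||e|$. Taylor's theorem then yields

$$v(x')-v(x)\ge\tfrac M2|d|^2-2M|d||e|\ge-2M|e|^2\ge-\eta.\qquad\square$$

### 4.2 | Bound on the number of surprises

Call a query a *surprise* if the point was uncertified just before the query and the answer is at least $\gamma_K=C_1\eta$. Counting surprises is a one-sided analog of bounding the eluder dimension.[16] We use an ordered version of the coreset construction of Edwards and Varadarajan[17] (see also Ref. [18]), and include its proof.

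**Lemma 2.** (Covering by Slabs) *Let $0<\tau\le1/2$, and let $z_1,\dots,z_N$ lie in the unit ball of $\mathbb R^D$. Suppose that for each $t$ there are $n_{t,1},\dots,n_{t,m}$ in the unit ball with*

$$\min_l|\langle n_{t,l},z_j\rangle|\le\tau\quad(j<t),\qquad \min_l|\langle n_{t,l},z_t\rangle|>3^D\tau .$$

*Then $N$ is bounded by a polynomial in $L=\lceil\log_2(1/\tau)\rceil$ that depends only on $D$ and $m$.*

*Proof.* Say that $n$ *covers* $j$ if $|\langle n,z_j\rangle|\le\tau$. For each nonempty index set $I$ and each $k\ge0$, we construct $E_k(I)\subset I$ of size at most $N_k$ with this property:

(∗) If $t\in I$ and $k$ vectors in the unit ball together cover all $j\in E_k(I)$ with $j\le t$, then one of them satisfies $|\langle n,z_t\rangle|\le3^D\tau$.

Take $E_0(I)=\{\min I\}$ and $N_0=1$, so that (∗) is vacuous. For $k\ge1$, grow a tree of pairs $(U,J)$, with $U$ a subspace and $J\subset I$, from the root $(\{0\},I)$. At each node, split the indices $j\in J$ with $\operatorname{dist}(z_j,U)>\tau$ into at most $L$ nonempty *shells*, within each of which this distance varies by a factor of at most two. For each shell $J'$ and each $j'\in E_{k-1}(J')$, put $j'$ in $E_k(I)$ and create the child $(U+\mathbb Rz_{j'},J')$. The depth is at most $D$, so we may take $N_k=D(LN_{k-1})^D$.

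Let $t,n_1,\dots,n_k$ satisfy the hypothesis of (∗), and suppose that none of $n_2,\dots,n_k$ satisfies its conclusion. Write $\Pi_U$ for orthogonal projection. We descend the tree while maintaining

$$t\in J,\qquad |\langle n_1,\Pi_Uz_j\rangle|\le(3^{\dim U}-1)\tau\quad\text{for all }j\in J.$$

This holds at the root. If $\operatorname{dist}(z_t,U)\le\tau$, then $|\langle n_1,z_t\rangle|\le3^D\tau$, as required. Otherwise, let $J'$ be the shell containing $t$. By induction, some $j'\in E_{k-1}(J')$ with $j'\le t$ is not covered by $n_2,\dots,n_k$, so $n_1$ covers it. With $U'=U+\mathbb Rz_{j'}$, every $j\in J'$ satisfies

$$\Pi_{U'}z_j=\Pi_Uz_j+\mu_j(z_{j'}-\Pi_Uz_{j'}),\qquad|\mu_j|\le2.$$

The invariant passes to $(U',J')$ because $(3^d-1)+2\cdot3^d=3^{d+1}-1$. The descent must stop, which proves (∗).

Finally, any $t\notin E_m(\{1,\dots,N\})$ would contradict (∗), using the vectors $n_{t,l}$. Thus $N\le N_m$. $\square$

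Let $h$ be the largest dyadic side length with $h^s\le\eta$.

**Lemma 3.** (Few Surprises) *A run contains $\tilde O(\varepsilon^{-p/s})$ surprises.*

*Proof.* Fix a cell $Q$ of side $h$ and an index $i$. Let $x_1,\dots,x_N$ be the successive surprises in $Q$ at which $i$ is active. For each $t$, some tuple $\tilde g^t$ consistent with the earlier queries has $\max_l\tilde g^t_l(x_t)\le\eta$. Put

$$z_t=\frac{\phi_Q(x_t)}{\sqrt D},\qquad n_{t,l}=\frac{\beta_Q(g_i)-\beta_Q(\tilde g_l^t)}{2\sqrt D},\qquad\tau=\frac{(1+C_0)\eta}{D}.$$

By (4), $2D\langle n_{t,l},z_j\rangle$ is within $2C_0\eta$ of $g_i(x_j)-\tilde g_l^t(x_j)$. For $j<t$, consistency makes this difference at most $2\eta$ in absolute value for some $l$. For $j=t$, it is at least $(C_1-2)\eta$ for every $l$. By the choice of $C_1$, Lemma 2 applies and gives $N=\tilde O(1)$. Summing over the $mh^{-p}$ pairs $(Q,i)$ proves the claim. $\square$

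### 4.3 | Upper bound on the number of evaluations

The next lemma shows that the algorithm seldom needs the expensive searches in large cells.

**Lemma 4.** (Short Lists) *Every list contains $O(\ln(1/\varepsilon))$ points.*

*Proof.* Fix a cell $Q$ of level $k+1\le K$ and an index $i$. For the analysis, we maintain a frame $B$ of $Q$ that $g_i$ fits, starting with the artificial basis. Suppose that a point $x$ at which $i$ is active is appended to the list of $Q$. Then $g_i(x)\ge\gamma_k-\eta\ge0$.

We claim that $x\notin A(B)$. Suppose otherwise. Take the score $a$ given by (7) for $g_i$ and $x$, using $H=H_\theta$ if $k+1<K$ and $H=\mathbb R^p$ if $k+1=K$. Some queried point $x'$ satisfies

$$a(x')\le a(x),\qquad y(x')<\gamma_{k+1}.$$

If $k+1<K$, the unsuccessful level-$(k+1)$ search in the same round provides $x'$, because $x\in S_\theta$. If $k+1=K$, the last query for $a$ during the clearing of $B$ provides it. Indeed, $x$ was uncertified at Step 3 of this round, and hence throughout that clearing. But (6) and (7) give the contradiction

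$$y(x')\ge g_i(x')-\eta\ge\min\{g_i(x),\varepsilon\}-2\eta\ge\gamma_k-3\eta=\gamma_{k+1}.$$

Thus $|\xi_j(x)|>2$ for some $j$. Replacing $b_j$ by $\phi_Q(x)$ more than doubles $|\det B|$, and $g_i$ fits the new frame. The absolute determinant starts at $R_{k+1}^{sD}\ge\varepsilon^D$ and never exceeds $D^{D/2}$. Each index $i$ therefore contributes $O(\ln(1/\varepsilon))$ points. $\square$

**Lemma 5.** (Objective Estimate) *A fixed set of $\tilde O(\varepsilon^{-p/s})$ queries of $f$ yields an estimate with $|\hat F-F|\le\varepsilon/2$ on $\Theta$.*

*Proof.* In each cell $Q$ of side $h$, choose pool points $x_j$ whose vectors $\phi_Q(x_j)$ form a basis of maximal volume for the span of $\phi_Q(\mathcal P\cap Q)$. By Cramer's rule, every $x\in\mathcal P\cap Q$ has $\phi_Q(x)=\sum_j\xi_j\phi_Q(x_j)$ with $|\xi_j|\le1$. Using any one cell containing $x$, set $\hat f(x)=\sum_j\xi_jy_f(x_j)$. Let $\hat F(\theta)=\max_{S_\theta}\hat f$. By (4), (6), and the rounding bound, the error is at most $(D+1)(1+C_0)\eta\le\varepsilon/2$. $\square$

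**Theorem 2.** (Upper Bound) *Let Assumption 1 hold and let $\lambda\ge3\ln m/\eta$. With probability at least $1-\alpha$, Algorithm 1 returns an $\varepsilon$-solution after $\tilde O(\varepsilon^{-2-\kappa})$ evaluations.*

*Proof.* By Lemma 4, each cell has $\tilde O(1)$ frames over the whole run.

*Cost of clearing.* Every clearing query is either a surprise or the last query for its score. By Lemmas 1 and 3 and Equation (5), their number is

$$\tilde O\big(\varepsilon^{-p/s}+R_K^{-p}(R_K^s/\varepsilon)^{p/2}\big)=\tilde O(\varepsilon^{-p/\bar s}).$$

*Cost of searching.* A slice meets $O(R_j^{-p_2})$ cells of level $j$. Searching that level therefore costs $\tilde O((R_j^{s-2}/\varepsilon)^{p_2/2})$ queries. Since $s>2$, the bound for level $k$ also covers the sum over levels $j\ge k$. By Lemma 4, only $\tilde O(R_k^{-p})$ rounds end at level $k$. Counting the final round at level zero, the total is

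$$\tilde O\Big(\max_{R_*\le R\le1}R^{-p}(R^{s-2}/\varepsilon)^{p_2/2}\Big).$$

A power of $R$ is largest at an endpoint. The endpoint values are $\varepsilon^{-p_2/2}$ and, by (5), $\varepsilon^{-p/\bar s}$. Including Step 1, the algorithm stops after $\tilde O(\varepsilon^{-\kappa})$ queries, each using $\tilde O(\varepsilon^{-2})$ evaluations.

*Accuracy.* Every feasible design is a candidate in Step 3, so Lemma 5 gives $F(\theta)\le F^\star+\varepsilon$. Every $g_i$ fits the artificial frame at level zero, for which $A(B)=[0,1]^p$. All level-zero answers in the final round are below $\gamma_0$. Thus (6) and (7) show that any $x\in S_\theta$ with $g_i(x)\ge0$ satisfies

$$\min\{g_i(x),\varepsilon\}<\gamma_0+2\eta=\varepsilon-\eta.$$

Undoing the rounding gives $G_i(\theta)\le\varepsilon$. $\square$

To obtain a fixed budget, return an arbitrary design if this count is exceeded or a step is undefined. Neither occurs on the event (6).

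## 5 | LOWER BOUNDS AND MINIMAX RATES

In this section, $\Theta=[0,1]^{p_1}$ and $\mathcal W=[0,1]^{p_2}$. We first rule out small weights and then construct two families of hard problems.

### 5.1 | Small aggregation weights

**Lemma 6.** (Loss of Identifiability) *If $\lambda\le1/(8\varepsilon)$, then $N_\lambda(\varepsilon)=\infty$.*

*Proof.* For $z\in\{0,1\}$, take $f=g_3=\dots=g_m=0$ and

$$g_{1,2}=\lambda^{-1}\ln\big(1\pm4\lambda\varepsilon([\theta]_1-z)\big).$$

These functions have Hölder norm $O(\varepsilon)$, and designs with first coordinate $[\theta]_1=z$ are feasible. For both values of $z$, the aggregate is the constant $\ln m/\lambda$. If $|[\theta]_1-z|\ge1/2$, the violation is at least $\lambda^{-1}\ln(1+2\lambda\varepsilon)>\varepsilon$. The two problems therefore have identically distributed observations and no common $\varepsilon$-solution. $\square$

### 5.2 | One hidden violation

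From now on, $\lambda\ge1/(8\varepsilon)$, $g_1=\dots=g_{m-1}=0$, and $g_m=g$. Subtracting the known constant $\ln(m-1)/\lambda$ from the aggregate leaves a signal $\Phi(g)$ with

$$0\le\Phi(g)\le\lambda^{-1}\ln(1+e^{\lambda g})\le8\varepsilon\,e^{g/(8\varepsilon)}. \tag{9}$$

The last step uses the fact that $\lambda^{-1}\ln(1+e^{\lambda g})$ is nonincreasing in $\lambda$.

We need two standard facts.[19] First, suppose the mean responses of two experiments differ by at most $\Delta(x)$ at each $x$. The laws of an adaptive run then satisfy

$$\mathrm{KL}(P\|P')\le\frac1{2\sigma^2}\,\mathbb E_P\sum_t\Delta(x_t)^2, \tag{10}$$

also when the run is cut at a bounded stopping time. Second, by Pinsker's inequality, the probability of any event changes by at most $\sqrt{\mathrm{KL}/2}$.

**Lemma 7.** (One Peak) *We have $N_\lambda(\varepsilon)\ge c\varepsilon^{-2-p_2/2}$. A passive design needs at least $c\varepsilon^{-2-p/2}$ evaluations.*

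*Proof.* For $x_0=(z,w_0)$, $\chi\in\{0,1\}$, and a small constant $c_0$, take

$$f=c_0|\theta-z|^2,\qquad g=3\chi\varepsilon-c_0|x-x_0|^2. \tag{11}$$

Both problems satisfy Assumption 1. An $\varepsilon$-solution has $f\le\varepsilon$ when $\chi=0$ and $f\ge2\varepsilon$ when $\chi=1$.

Compare each problem with a reference experiment having the same $f$ and signal $\Phi=0$. By (9), we may take $\Delta(x)^2=C\varepsilon^2e^{-c_0|x-x_0|^2/(4\varepsilon)}$. The reference run does not depend on $w_0$. With budget $T$, averaging (10) over uniform $w_0$ bounds the sum of the two divergences by $CT\varepsilon^{2+p_2/2}$.

If this bound is at most $1/50$, then for some $w_0$ both success events have reference probability at least $3/4-1/10$. This is impossible because they are disjoint. For a passive design we may average over $z$ as well, which replaces $p_2$ by $p$. $\square$

### 5.3 | Many hidden violations

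We now place peaks far apart in $(\theta,w)$, so that smoothness allows them to be sharp. Their projections onto $\Theta$ are nevertheless dense enough to rule out almost every design.

**Lemma 8.** (Many Peaks) *We have $N_\lambda(\varepsilon)\ge c\varepsilon^{-2-p/\bar s}$ and $N_{\rm sep}(\varepsilon)\ge c\varepsilon^{-2-p/s}$.*

*Proof.* Let $c_0$ be a small constant. Choose $R=R_*$ for aggregated feedback and $R=(2\varepsilon/c_0)^{1/s}$ for separate feedback. Put $b=c_0R^s$ and $\delta=R\sqrt{\varepsilon/b}$.

In the first case, $\delta=c_0^{-1/2}\varepsilon^{1/\bar s}$ and $(R/\delta)^{p_1}R^{p_2}=c_0^{p_1/2}$. In the second, $b=2\varepsilon$ and $\delta=R/\sqrt2$. In both cases, taking first $c_0$ and then $\varepsilon$ small ensures $b\ge2\varepsilon$ and makes $(R/\delta)^{p_1}R^{p_2}$ as small as desired. It suffices to show that the budget must satisfy $T\ge c\varepsilon^{-2}\delta^{-p}$.

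*Peak locations.* Let $q=\lceil s\rceil+1$. Take a regular grid $\{\theta^j\}\subset\Theta$ with spacing of order $\delta$ and covering radius at most $\delta/(2\sqrt q)$. Draw $\omega=(w^j)_j$ uniformly from the configurations in which the points $x^j=(\theta^j,w^j)$ are at least $2R$ apart.

Whatever the other locations, they forbid a set of $w^j$ of volume at most $C(R/\delta)^{p_1}R^{p_2}\le1/2$. Placing the points one at a time shows that the admissible configurations have positive volume. Moreover, the conditional density of each $w^j$ given the others is at most $2$.

*The problems.* Set $f=0$ and

$$g^\omega(x)=-b+(b+2\varepsilon)\sum_j\big(1-|x-x^j|^2/R^2\big)_+^q .$$

The bumps have nonoverlapping supports and height at most $2c_0R^s$, so $g^\omega\in\mathcal H$. Since $t\le1-(1-t)^q\le qt$ on $[0,1]$, for $|x-x^j|\le R$ we have

$$\varepsilon\Big(2-\frac{2q|x-x^j|^2}{\delta^2}\Big)\le g^\omega(x)\le\varepsilon\Big(2-\frac{|x-x^j|^2}{\delta^2}\Big). \tag{12}$$

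Independently draw $z$ uniformly from $\Theta$. Obtain $g^{\omega,z}\in\mathcal H$ by deleting the bumps indexed by $J(z)=\{j:|\theta^j-z|<2\delta\}$. The upper bound in (12) makes $z$ feasible for this problem. If $|\theta-z|\ge3\delta$, the grid point nearest to $\theta$ keeps its bump, and the lower bound gives $G_m(\theta)\ge3\varepsilon/2$. The infeasible problem $g^\omega$ serves only as a reference experiment.

The mean responses of the two experiments differ by $\Delta$, where

$$\Delta(x)^2\le C\varepsilon^2\sum_{j\in J(z)}e^{-|x-x^j|^2/(4\delta^2)}. \tag{13}$$

For aggregated feedback, this follows from (9) and (12). For separate feedback, it holds because each bump has height $4\varepsilon$ and radius $\sqrt2\delta$.

*Information about the deleted peaks.* Define

$$\Lambda_z(\theta)=\sum_{j\in J(z)}e^{-|\theta-\theta^j|^2/(4\delta^2)}.$$

Each $j$ belongs to $J(z)$ with probability at most $(4\delta)^{p_1}$, and the Gaussian sum over the whole grid is bounded. Hence $\mathbb E_z\Lambda_z(\theta)\le C_3\delta^{p_1}$ for all $\theta$ and some constant $C_3$. Cut the run just before $\sum_t\Lambda_z(\theta_t)$ would exceed $n=10C_3T\delta^{p_1}$. Let $E$ be the event that the run is not cut and its output satisfies $|\hat\theta-z|\ge3\delta$.

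Under $g^\omega$, the uncut run is independent of $z$. Markov's inequality therefore shows that $E$ has average probability at least $9/10-(6\delta)^{p_1}\ge4/5$.

Under $g^{\omega,z}$, the law of the cut run does not depend on $w^j$ for $j\in J(z)$. In the $j$th term of (13), condition on $z$ and the other locations, and integrate over $w^j$. The density bound gives a factor of at most $2(4\pi\delta^2)^{p_2/2}$. By (10), the laws of the cut runs satisfy

$$\mathbb E_{\omega,z}\,\mathrm{KL}(P_{g^{\omega,z}}\|P_{g^\omega})\le C\varepsilon^2\delta^{p_2}n\le CT\varepsilon^2\delta^p.$$

If the right side is at most $1/50$, Pinsker's and Jensen's inequalities give $E$ an average probability of at least $7/10$ under $g^{\omega,z}$. On $E$ the output is not an $\varepsilon$-solution, which contradicts $\alpha\le1/4$. $\square$

### 5.4 | The price of aggregation

**Theorem 3.** (Minimax Rates) *Let $\kappa$ be given by (1).*

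1. *With separate feedback, $N_{\rm sep}(\varepsilon)=\tilde\Theta(\varepsilon^{-2-p/s})$.*
2. *For every $\lambda\in(0,\infty]$, we have $N_\lambda(\varepsilon)\ge c\varepsilon^{-2-\kappa}$. If $\lambda\le1/(8\varepsilon)$, no finite budget suffices.*
3. *If $\lambda\ge C\varepsilon^{-1}\ln(1/\varepsilon)$, then $N_\lambda(\varepsilon)=\tilde\Theta(\varepsilon^{-2-\kappa})$.*

*Proof.* Lemmas 6–8 give the lower bounds, and Theorem 2 completes part 3. For part 1, apply Lemma 5 to all $m+1$ functions, including them all in the union bound. Then minimize $\hat F$ subject to $\hat G_i\le\varepsilon/2$ for every $i$. $\square$

**Remark 1.** The penalty-based robust-regret of Ref. [4] is $r_\rho(\theta)=F(\theta)+\rho\sum_iG_i^+(\theta)-F^\star$. An $\varepsilon$-solution has $r_\rho\le(1+m\rho)\varepsilon$. Conversely, all feasible problems constructed above have $r_1\ge0$. For those problems and $\rho\ge2$, the inequality $r_\rho\le\varepsilon$ forces an $\varepsilon$-solution. Thus, for fixed $\rho\ge2$ and the best $\lambda$, the minimax high-probability regret of the design recommended after $T$ evaluations is $\tilde\Theta(T^{-1/(2+\kappa)})$.

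## 6 | PRACTICAL CONSIDERATIONS

### 6.1 | When aggregation can save evaluations

The lower-bound constants do not depend on $m$, while the separate-feedback procedure costs $O(m\ln m)$ times a quantity $\tilde O(\varepsilon^{-2-p/s})$ that is independent of $m$. Up to logarithms, aggregation therefore cannot reduce the worst-case total unless $m\gtrsim\varepsilon^{-(\kappa-p/s)}$.

Aggregation also makes sequential sampling necessary. A passive design attains the separate-feedback rate. By Lemma 7, no passive design attains the aggregated rate, because $\kappa<p/2$.

Table 1 gives the worst-case exponents for the dimensions of the case studies in Ref. [4].

**TABLE 1** Exponent of $1/\varepsilon$ in the number of evaluations for $p_1=p_2=2$

| | $s=3$ | $s=4$ | $s=6$ | $s=12$ |
|---|---|---|---|---|
| Separate feedback, optimal | 10/3 | 3 | 8/3 | 7/3 |
| Aggregated feedback, optimal | 18/5 | 10/3 | 3 | 3 |
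| Single-function bound applied to KS | 6 | 6 | 6 | 6 |

### 6.2 | Choice of aggregation function

No exact Lipschitz aggregate has a better exponent. Let $\Psi:\mathbb R^m\to\mathbb R$ be a fixed Lipschitz function with $\{\Psi\le0\}=(-\infty,0]^m$. Continuity forces $\Psi(0,\dots,0,g)=0$ for $g\le0$, so $0\le\Psi(0,\dots,0,g)\le Cg^+$. The outer bounds in (9) then hold up to a constant, and the proofs of Lemmas 7 and 8 apply.

The pointwise penalty $\sum_ig_i^+$ attains the same exponent. It is the maximum of the $2^m$ partial sums of the constraints, so Theorem 2 applies after rescaling.

### 6.3 | Squared exponential kernels

Suppose the functions lie in the unit ball of the reproducing kernel Hilbert space of a fixed squared exponential kernel. For weights as in part 3 of Theorem 3, the aggregated cost is then $\tilde\Theta(\varepsilon^{-2-p_2/2})$.

For the upper bound, this ball is bounded in every Hölder norm, so we may rescale and take $s=4+2p_1/p_2$. For the lower bound, the space contains $\varphi(x)$ times every quadratic polynomial, with norm controlled by the coefficients. Here $\varphi$ is a Gaussian satisfying $0<\varphi_0\le\varphi\le1$ on the cube.[20] In (11), replace $3$ by $3/\varphi_0$ and multiply $f$ and $g$ by $\varphi$. For $\chi=0$, an $\varepsilon$-solution has $c_0|\theta-z|^2\le\varepsilon/\varphi_0$. For $\chi=1$, such a design has violation at least $2\varepsilon$. The rest of the proof of Lemma 7 changes only in its constants.

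## 7 | CONCLUSIONS AND FUTURE WORK

We have determined, up to logarithms, the number of evaluations needed for robust black-box optimization with an aggregated constraint. For every $s>2$, aggregation costs a polynomial factor in accuracy, and the exponent depends differently on the design and uncertainty dimensions. A multiscale search attains this exponent.

The results concern worst-case evaluation counts, and the average cost under a Gaussian process prior may be smaller. We make no claim that Algorithm 1 is computationally efficient, and the logarithmic power in its bound grows exponentially with $m$. An efficient implementation, the sharp dependence on $m$, and the behavior for weights between $1/(8\varepsilon)$ and $C\varepsilon^{-1}\ln(1/\varepsilon)$ remain open.
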